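\documentclass[orivec]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathcal{E}}
\newcommand{\Sub}{\mathit{Sub}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\Unif}{\mathit{Unif}}
\newcommand{\cc}{\mathit{cc}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\hd}[1]{\par\vspace{1.2ex}\noindent\textbf{#1}.}

\title{A Short Soundness Proof for Inductive Reasoning with Equality
Predicates, Contextual Rewriting and Variant-Based Simplification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
A short proof is given of the Soundness Theorem for Meseguer's
20-rule inductive inference system. The setting is that of the original
theorem: an order-sorted conditional theory modulo associativity,
commutativity and identity axioms that is ground convergent, terminates
by a recursive path order, and is sufficiently complete over free
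constructors. The proof keeps one counterexample fixed and only chooses
values for the fresh symbols that a rule introduces. The seven rules
that instantiate a goal, including both induction rules, then follow
from a single lemma. Each of the other thirteen takes a few lines.
\end{abstract}

\section{Introduction}

Large inference steps make an inductive prover easier to use, but they
also make it harder to trust. The inference system of Meseguer \cite{M},
on which Maude's \textbf{NuITP} prover is based, takes very large steps.
It joins the automation of rewriting-based induction, e.g.,
\cite{Reddy,BR}, to the user control of explicit induction, and its
rules call on equality predicates, narrowing, variant unification and
congruence closure, all of them order-sorted and modulo axioms. Its
\emph{Soundness Theorem} says that every goal with a closed proof tree
is valid. The theorem concerns ground convergent, sufficiently complete
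theories with free constructors, whose termination is shown by a
recursive path order (RPO).

This paper proves that theorem, in the same setting and for all 20
rules, by a much shorter argument. Three observations do the work.
\begin{enumerate}
\item \emph{One valuation is enough.} Variables and Skolem constants
differ only in that hypotheses quantify over the former. If one map
gives values to both, the variable and constant forms of a rule have
the same proof.
\item \emph{A substitution is a set of equations.} When a rule applies
a substitution $\alpha$, a counterexample can be extended to the fresh
variables so that all equations $x=x\alpha$ are true. Applying $\alpha$
then replaces equals by equals. So does turning a variable into a fresh
constant with the same value.
\item \emph{Induction is case analysis on a minimal counterexample.}
Generator set induction and narrowing induction are the case rule and
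the narrowing simplification rule with extra hypotheses. A minimal
counterexample satisfies these hypotheses.
\end{enumerate}

\subsection*{Relationship of this Paper to the Earlier Proof}

The system extends a 17-rule system of Meseguer and Skeirik \cite{MS}.
The only earlier soundness proof for the 20 rules that we know of is
\cite[Appendix B]{M}. It has three lemmas and nineteen cases. Its longest
cases are the seven instantiating rules. For each of them it decomposes
and recomposes ground substitutions, and it splits further on whether a
variable or a constant is instantiated, or on whether the induction
hypotheses are trivial. Lemma \ref{transfer} below replaces all of these
calculations and subcases. Lemma \ref{rewriting} covers rewriting,
including the simplification of hypotheses, which the earlier proof
leaves implicit.

We keep from \cite{M} the plan of refuting a premise of the last
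inference, and the use of minimal counterexamples for the induction
rules. None of its lemmas is used. The background that we import, listed
in Section \ref{prelim}, is also imported by \cite{M}.
Sections \ref{prelim}--\ref{system} restate the setting and the rules,
and the whole proof is in Appendix \ref{proof}. As in \cite{M}, narrowing
is defined on well-sorted terms only; Remark \ref{sorted} shows that
this is necessary.

\section{Preliminaries}\label{prelim}

We use the standard notation of order-sorted algebra and term
rewriting. Substitutions preserve sorts and are written on the right.

\subsection{Background on Convergent Theories and Constructors}

Fix an order-sorted theory $\E=(\Sigma,E\cup B)$, where $\Sigma$ is
$B$-preregular and has no empty sorts, and $E$ may be conditional. Here
$B=B_0\uplus U$, with $B_0$ associativity and/or commutativity axioms
and $U$ identity axioms. Let $\vec{\E}_U$ be the equivalent rewrite
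theory modulo $B_0$ in which $U$ has been turned into rules \cite{DLM}.
The \emph{kind completion} $\E^{\square}=(\Sigma^{\square},E\cup
B^{\square})$ puts a new sort, a \emph{kind}, on top of each connected
component of sorts, and lifts the operators and $B$ to the kinds. All
formulas are evaluated in its initial algebra $A=T_{\E^{\square}}$.

We need the following parts of the setting of
\cite[Sects.~2.5, 2.8 and 3.1]{M}.
\begin{description}
\item[(S1)] $\vec{\E}_U$ is ground convergent, and hence sort-decreasing.
The canonical form $w!$ of a ground $\Sigma$-term $w$ is a term over a
subsignature $\Omega$ of \emph{constructors}. These are \emph{free}:
ground $\Omega$-terms that are $\E$-equal are $B_0$-equal.
\item[(S2)] $\vec{\E}_U$ terminates by an RPO $\succ$ modulo $B_0$.
Thus $\succ$ is a well-founded order on $B_0$-classes of ground terms,
regardless of sorts. It is closed under contexts, puts each term above
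its proper subterms, and contains every ground rewrite step.
\item[(S3)] $A|_{\Sigma}=T_{\E}$, for which \cite{M} refers to
\cite{CC}. There is a subtheory $\E_1$ of $\E$, with signature
$\Omega\subseteq\Sigma_1\subseteq\Sigma$, such that
$T_{\E}|_{\Sigma_1}\cong T_{\E_1}$.
\end{description}
The finite variant property of $\E_1$, also assumed in \cite{M}, serves
only to make some rules computable. Note that a ground constructor term
$w$ is irreducible, since otherwise both $w\succ w!$ and $w=_{B_0}w!$
would hold.

\subsection{Equality Predicates and Congruence Closure in a Nutshell}
\label{eqpred}

The \emph{equality enrichment} $\E_U^{=}$ treats quantifier-free
formulas as terms of a new Boolean sort. Under (S1), its initial algebra
restricts to $T_{\E}$ on $\Sigma$, interprets the new sort as the
two-element Boolean algebra, and interprets $=$ as identity \cite{GMR}.
Therefore \emph{the equations of $\E_U^{=}$ hold in $A$ when formulas
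are given their usual truth values}.\footnote{Auxiliary operators of
$\E_U^{=}$ are interpreted as in its initial algebra, and arbitrarily on
arguments that have only a kind.}

The \emph{congruence closure} $\cc(G)$ of a set $G$ of ground equations
is the result of a, possibly truncated, Knuth--Bendix completion modulo
$B_0$ \cite{CC}. Completion derives only equational consequences, so
\emph{$\cc(G)$ follows from $G\cup B_0^{\square}$}.

\subsection{Generator Sets, Unifiers and Function Subcalls}

A substitution $\alpha$ \emph{covers} a ground substitution $\sigma$
modulo equations $F$ if there is a ground $\rho$ such that
$x\sigma=_F x\alpha\rho$ for all $x\in\dom(\alpha)$. The rules use three
sorts of complete sets, whose defining properties are as follows.
\begin{description}
\item[(C1)] A \emph{generator set} for the sort of $x$ is a set of
constructor terms $u_1,\ldots,u_n$ of that sort. Whenever $x\sigma$ is a
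constructor term, some $\{x\mapsto u_i\}$ covers $\sigma$ modulo $B_0$.
\item[(C2)] For $\Sigma$-terms $t$ and $l$, each $\sigma$ with
$t\sigma=_{B_0}l\sigma$ is covered modulo $B_0$ by a member of the set
$\Unif_{B_0}(t=l)$ of \emph{$B_0$-unifiers}.
\item[(C3)] For a conjunction $\Gamma$ of $\Sigma_1$-equations, each
constructor substitution $\sigma$ with $T_{\E_1}\models\Gamma\sigma$ is
covered modulo $\E_1$ by a member of the set
$\Unif^{\Omega}_{\E_1}(\Gamma)$ of \emph{constructor unifiers}
\cite{VS}.
\end{description}
The domain of a unifier consists of all variables of the problem. In all
three cases the terms $x\alpha$ contain only fresh variables.

Write $v\lhd u$ if $v$ is a proper subterm of a term that is $B_0$-equal
to $u$. A \emph{subterm subcall} of a rule
$l\rightarrow r\ \mathit{if}\ C$ is a term $l'=f(w_1,\ldots,w_n)$ with
constructor arguments, occurring in $r$ or $C$, such that
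$l=_{B_0}f(u_1,\ldots,u_n)$, each $w_k$ is a subterm of $u_k$, and at
least one is a proper subterm. In these two situations the variables of
$v$ occur in $u$ and those of $l'$ occur in $l$. Moreover, (S2) gives
\begin{equation}\label{smaller}
v\sigma\prec u\sigma
\qquad\mbox{and}\qquad
l'\sigma\prec l\sigma
\qquad\mbox{for all ground }\sigma .
\end{equation}

\section{Inductive Theories and Induction Hypotheses}

\subsection{Multiclauses, Goals and Counterexamples}

The letter $\Gamma$ denotes a conjunction of equations, $\Delta$ a
disjunction of equations, and $\Lambda$ a conjunction of such
disjunctions. Then $\Gamma\rightarrow\Delta$ is a \emph{clause} and
$\Gamma\rightarrow\Lambda$ a \emph{multiclause}. Formulas are taken
modulo $B$ and the structural axioms of $\wedge$, $\vee$ and $=$, which
do not affect truth.

A \emph{goal} $[\ol{X},\E,H]\Vdash\varphi$ has a set $\ol{X}$ of Skolem
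constants, a set $H$ of clauses called \emph{hypotheses}, and a
multiclause $\varphi$, all over $\Sigma^{\square}(\ol{X})$. It is
\emph{valid}, written $[\ol{X},\E,H]\models\varphi$, if every
interpretation of $\ol{X}$ in $A$ that satisfies $H$ also satisfies
$\varphi$. The variables of each formula are universally quantified.

Call both variables and Skolem constants \emph{names}. From now on,
terms over a signature may contain names of its sorts. A
\emph{valuation} $\sigma$ maps every name to a ground
$\Sigma^{\square}$-term of its sort. The \emph{value at $\sigma$} of a
term or formula $e$ is the value of $e\sigma$ in $A$, and
$\sigma\models\psi$ means that $\psi$ is true at $\sigma$.

\begin{definition}
A valuation $\sigma$ is a \emph{model} of $H$ if every formula of $H$ is
true at every valuation that agrees with $\sigma$ on the Skolem
constants. It is a \emph{counterexample} to $[\ol{X},\E,H]\Vdash\varphi$
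if it is a model of $H$ and $\sigma\not\models\varphi$.
\end{definition}

Every element of $A$ is denoted by a ground term, and no sort is empty.
So a goal is valid exactly when it has no counterexample. Since this
condition does not mention $\ol{X}$, we abbreviate goals to
$H\Vdash\varphi$. \emph{A counterexample remains one when it is changed
on fresh names}, that is, on names not occurring in the goal.

Below, $x$ is any name, $c$ is a Skolem constant, and $y,z$ are
variables. A substitution called $\alpha$ may move any name, and
unification treats Skolem constants as variables. Substitutions called
$\theta$ or $\gamma$ move only variables.

\subsection{Rewriting with Hypotheses and Simplifying Them}

Write $e\Rightarrow_H e'$ if the term or formula $e'$ is obtained from
$e$ by finitely many replacements of an instance $l\theta$ by $r\theta$,
where $l\rightarrow r\ \mathit{if}\ C$ is one of the following:
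\begin{enumerate}
\item[(i)] an equation or axiom of $\E^{\square}$ or $\E_U^{=}$, or one
already known to hold in $A$, read in either direction;
\item[(ii)] a hypothesis $C\rightarrow l=r$ of $H$;
\item[(iii)] the rule $\Delta\rightarrow\top\ \mathit{if}\ C$, for a
hypothesis $C\rightarrow\Delta$ of $H$.
\end{enumerate}
The definition is inductive: each equation of $C\theta$ must first be
established by $\Rightarrow_H$, either by reducing it to $\top$ or by
reducing its two sides to a common term.

Every form of rewriting in \cite{M} is contained in $\Rightarrow_H$.
Rewriting modulo axioms, or with a $U$-transformed rule, is a step
preceded by axiom steps. Ordered rewriting only restricts the steps
allowed, and its background-theory-aware form follows a step by steps of
type (i).

A \emph{simplification} $H^{*}$ of a set $H$ of formulas is obtained by
finitely many of the following operations on the current set $K$:
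deleting a member; adding $h'$ when $h\in K$ and $h\Rightarrow_K h'$;
adding the clauses of a conjunctive normal form of a member; and adding
$\cc(G)$ for a set $G\subseteq K$ of variable-free equations. The set
$H$ itself is an example. So is the set $H_{\mathit{simp}}$ of
\cite[Sect.~3.2]{M}, which is computed by normalizing $H$, splitting it
into clauses, completing its ground equations, and rewriting with the
result.

\section{Inductive Inference System}\label{system}

We list the rules of \cite[Sect.~4]{M}, omitting side conditions and
normalization strategies that only guide the search. Thus every
inference of \cite{M} is an inference as described here. Except in the
rule $\exists$, the conclusion is $H\Vdash\varphi$, and $\varphi$ is
$\Gamma\rightarrow\Lambda$ unless another shape is shown. A
\emph{closed proof tree} is a finite tree in which every goal is the
conclusion of an inference whose premises are its children.

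Seven rules have premises of one common form. Let $\psi$ be a formula,
$\alpha$ a substitution, and $D$ a set of substitutions of variables.
Let $Y$ be the set of variables of the terms $x\alpha$, where $x$ ranges
over the Skolem constants in $\dom(\alpha)$ if $D=\emptyset$, and over
all of $\dom(\alpha)$ otherwise. Let $\ol{e}$ be $e$ with each $y\in Y$
replaced by a fresh Skolem constant $\ol{y}$ of the same sort. Then
$\Sub(\psi,\alpha,D)$ denotes a goal
\[
\bigl(H\;\cup\;\{c=\ol{c\alpha}\mid c\in\dom(\alpha)\}
\;\cup\;\{\ol{\varphi\gamma}\mid\gamma\in D\}\bigr)^{*}
\;\Vdash\;\ol{\psi\alpha}.
\]
The second set records how Skolem constants were instantiated, and the
third contains the induction hypotheses. We write $\Sub(\psi,\alpha)$
when $D=\emptyset$.

\subsection{Goal Simplification Rules}

\hd{Equality Predicate Simplification (EPS)}
If $\varphi\Rightarrow_H\bigwedge_i\varphi_i$, the premises are the
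goals $H\Vdash\varphi_i$. The empty conjunction is $\top$.

\hd{Constructor Variant Unification Left (CVUL)}
Here $\varphi$ is $\Gamma,\Gamma'\rightarrow\Lambda$, where $\Gamma$
consists of $\Sigma_1$-equations. The premises are
$\Sub(\Gamma'\rightarrow\Lambda,\alpha)$ for all
$\alpha\in\Unif^{\Omega}_{\E_1}(\Gamma)$.

\hd{Constructor Variant Unification Failure Right (CVUFR)}
Here $\varphi$ is $\Gamma\rightarrow\Lambda\wedge(u=v\vee\Delta)$, where
$u=v$ is a $\Sigma_1$-equation without constructor unifiers. The premise
is $H\Vdash\Gamma\rightarrow\Lambda\wedge\Delta$.

\hd{Substitution Left (SUBL)}
Here $\varphi$ is $x=u,\Gamma\rightarrow\Lambda$, where $u$ has the sort
of the name $x$ and does not contain $x$. The premise is
$\Sub(\Gamma\rightarrow\Lambda,\{x\mapsto u\})$.

\hd{Substitution Right (SUBR)}
Here $\varphi$ is $\Gamma\rightarrow\Lambda\wedge x=u$, with $x$ and $u$
as in \textbf{SUBL}. The premises are $H\Vdash\Gamma\rightarrow x=u$ and
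$\Sub(\Gamma\rightarrow\Lambda,\{x\mapsto u\})$.

\hd{Narrowing Simplification (NS)}
A $\Sigma$-term $t=f(v_1,\ldots,v_n)$ with constructor arguments occurs
at position $p$ of $\varphi$. The symbol $f$ is defined by rules
$l\rightarrow r\ \mathit{if}\ C$ of $\vec{\E}_U$, whose variables are
fresh and all occur in $l$. These rules must be able to rewrite every
ground $\Sigma$-term that applies $f$ to constructor terms. The premises
are
\[
\Sub(C\rightarrow\varphi[r]_p,\;\alpha)
\]
for all these rules and all $\alpha\in\Unif_{B_0}(t=l)$. The notation
$C\rightarrow\varphi[r]_p$ means that $C$ is added to the antecedent.

\hd{Clause Subsumption (CS)}
Here $\varphi$ is
$\Gamma\theta,\Gamma'\rightarrow\Lambda\wedge(\Delta\theta\vee\Delta')$,
where $\Gamma\rightarrow\Delta$ is in $H$. The premise is
$H\Vdash\Gamma\theta,\Gamma'\rightarrow\Lambda$.

\hd{Equation Rewriting Left and Right (ERL, ERR)}
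Let $e$ and $e'$ be equations, and let $\varphi'$ result from $\varphi$
by replacing $e\theta$ by $e'\theta$ in the antecedent or the consequent,
respectively. The premises are $H\Vdash\varphi'$,
$\;\emptyset\Vdash e\rightarrow e'$ and
$\emptyset\Vdash e'\rightarrow e$.

\hd{Inductive Congruence Closure (ICC)}
In this rule the bar replaces all variables of $\varphi$ by fresh
constants. Let $G=\cc(\ol{\Gamma})$. Rewrite $\bigwedge G$ by
$\Rightarrow_{H\cup G}$ to a variable-free formula with disjunctive
normal form $\bigvee_i\ol{\Gamma_i}$, and let
$\ol{\Lambda}\Rightarrow_{H\cup\ol{\Gamma_i}}\ol{\Lambda_i}$. The
premises are the goals $H\Vdash\Gamma_i\rightarrow\Lambda_i$, in which
the new constants have become variables again.

\hd{Variant Satisfiability (VARSAT)}
Here $\varphi$ is a $\Sigma_1$-formula whose negation, with all names
read as variables, is unsatisfiable in $T_{\E_1}$. There are no premises.

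\subsection{Inductive Rules}

\hd{Generator Set Induction (GSI)}
Let $t=z$ be a variable of $\varphi$, and let $u_1,\ldots,u_n$ be a
generator set for its sort $s$. The premises are
$\Sub(\varphi,\{z\mapsto u_i\},D_i)$ for $1\leq i\leq n$. Each member of
$D_i$ has the form $\{z\mapsto v\}$, where $v\lhd u_i$ and $v$ has
sort $s$.

\hd{Narrowing Induction (NI)}
Let $t$, $p$, the rules and the unifiers be as in \textbf{NS}, with no
Skolem constants in $t$. For each rule and unifier there is a premise
$\Sub(C\rightarrow\varphi[r]_p,\alpha,D)$. Each $\gamma\in D$ satisfies
$t\gamma=_{B_0}l'\alpha$ for some subterm subcall $l'$ of that rule.

\vspace{1.2ex}

In both rules, \cite{M} takes all such substitutions, or none if the
resulting hypotheses are trivial. It then splits each
$\ol{\varphi\gamma}$ into clauses, normalizes them, and in \textbf{NI}
sometimes keeps only one. These operations are part of the
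simplification $(\cdot)^{*}$.

\begin{example}
Consider the goal $\mathit{rev}(Q\cdot y)=y\cdot\mathit{rev}(Q)$ of
\cite{M}, where concatenation is associative. Narrow its left side with
the rule $\mathit{rev}(z\cdot L)\rightarrow\mathit{rev}(L)\cdot z$ and
the unifier
$\alpha=\{z\mapsto z',\,y\mapsto y',\,L\mapsto R\cdot y',\,
Q\mapsto z'\cdot R\}$. The subcall $\mathit{rev}(L)$ gives
$\gamma=\{Q\mapsto R,\,y\mapsto y'\}$, and $Y=\{z',y',R\}$. The premise is
\[
\{\mathit{rev}(\ol{R}\cdot\ol{y'})=\ol{y'}\cdot\mathit{rev}(\ol{R})\}
\;\Vdash\;
\mathit{rev}(\ol{R}\cdot\ol{y'})\cdot\ol{z'}
=\ol{y'}\cdot\mathit{rev}(\ol{z'}\cdot\ol{R}).
\]
\end{example}

\hd{Existential ($\exists$)}
The conclusion is an \emph{existential goal}
$\emptyset\Vdash(\exists\chi)\varphi$, where $\chi$ is a signature of new
function symbols. It is valid if $\varphi$ holds in some expansion of
$T_{\E}$ to $\chi$. The premise is $\emptyset\Vdash I(\varphi)$, where
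the theory interpretation $I$ defines each symbol of $\chi$ by a
$\Sigma$-term.

\hd{Lemma Enrichment (LE)}
For a set $H_0$ of clauses and a multiclause $\psi$, the premises are
$H\Vdash h$ for all $h\in H_0$, $\;H_0\Vdash\psi$, and
$(H\cup\{\psi\})^{*}\Vdash\varphi$.

\hd{Split (SP)}
The premises are $H\Vdash h$ for all $h\in H_0$,
$\;H_0\Vdash\bigvee_i\Gamma_i$ in conjunctive normal form, and
$H\Vdash\Gamma_i\theta,\Gamma\rightarrow\Lambda$ for all $i$.

\hd{Case (CAS)}
For a name $x$ of $\varphi$ and a generator set $u_1,\ldots,u_n$ for its
sort, the premises are $\Sub(\varphi,\{x\mapsto u_i\})$ for
$1\leq i\leq n$.

\hd{Variable Abstraction (VA)}
Here $\varphi$ is $u=v[w]_p,\Gamma\rightarrow\Lambda$. The premise is
$H\Vdash u=v[z]_p,\,z=w,\,\Gamma\rightarrow\Lambda$, where $z$ is a fresh
variable of the least sort of $w$.

\hd{Equality (EQ)}
The premise is $H\Vdash\varphi'$, where $\varphi\Rightarrow_H\varphi'$ by
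one application, modulo $B_0$, of a conditional equation from $\E$ or $H$.

\hd{Cut}
The premises are $H\Vdash\Gamma\rightarrow\Gamma'$ and
$H\Vdash\Gamma,\Gamma'\rightarrow\Lambda$.

\begin{remark}\label{sorted}
Goals may contain terms that have only a kind, but narrowing is defined
in \cite[Sect.~2.4]{M} for $\Sigma$-terms. We have made this explicit in
\textbf{NS} and \textbf{NI}, because soundness requires it. Take sorts
$\mathit{NzNat}<\mathit{Nat}$, constructors $0:\mathit{Nat}$ and
$s:\mathit{Nat}\rightarrow\mathit{NzNat}$, and a function
$q:\mathit{NzNat}\rightarrow\mathit{Nat}$ with $q(s(n))\rightarrow n$.
For $y$ of sort $\mathit{Nat}$, the clause
$y=0,\,q(y)=q(y)\rightarrow\bot$ is false at $0$. Narrowing the
ill-sorted term $q(y)$ would leave only the premise
$s(m)=0,\,m=q(s(m))\rightarrow\bot$, which \textbf{EPS} closes.
\end{remark}

We can now state the theorem of \cite{M}. Appendix \ref{proof} proves it.

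\begin{theorem}[Soundness Theorem]\label{sound}
Let $\E$ satisfy \textup{(S1)--(S3)}. If
$[\ol{X},\E,H]\Vdash\Gamma\rightarrow\Lambda$ is the root of a closed
proof tree, then $[\ol{X},\E,H]\models\Gamma\rightarrow\Lambda$.
Likewise, every existential goal with a closed proof tree is valid.
\end{theorem}

\section{Related Work and Conclusions}

The inference system and Theorem \ref{sound} are due to Meseguer
\cite{M}, building on \cite{MS}. The general techniques used here are
also known. Wirth and Becker \cite{WB} proposed proving inductive calculi
sound by presenting their concrete rules as special cases of a few
abstract ones. Wirth \cite{W} and Stratulat \cite{S} developed general
frameworks based on descent among counterexamples. More recently, Hagens
and Kop \cite{HK} organize a soundness proof for rewriting induction
around a property shared by their non-inductive rules. The use of the
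termination order as the induction order follows Reddy \cite{Reddy}; the
proof in \cite{M} uses term size. Reading a substitution as a set of
equations is standard in unification theory \cite{MM}. No theorem about
those other calculi is used in our proof.

What this paper adds is the common form $\Sub(\psi,\alpha,D)$ for the
seven instantiating rules, and the observation that a counterexample
reaches a premise of that form unchanged except on fresh names. This
also shortens the work of extending the system. For a new rule with
premises of this form, it suffices to check the three conditions of
Lemma \ref{transfer}. Remark \ref{stronger} gives an example.

\appendix

\section{Proof of the Soundness Theorem}\label{proof}

The first lemma deals with rewriting, and the second with instantiation
and induction.

\begin{lemma}\label{rewriting}
Let $\sigma$ be a model of $H$.
\begin{enumerate}
\item[(a)] If $h\in H$, or if $H\Vdash h$ has no counterexample, then
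$\sigma$ is a model of $\{h\}$, and $\sigma\models h\theta$ for every
substitution $\theta$ of variables.
\item[(b)] If $e\Rightarrow_H e'$, then $e$ and $e'$ have the same value
at $\sigma$.
\item[(c)] $\sigma$ is a model of every simplification $H^{*}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A valuation that agrees with $\sigma$ on the Skolem constants is a
model of $H$, so it satisfies $h$. One such valuation is $\theta\sigma$.

(b) Use induction on the derivation, including the derivations of
conditions. When $l\theta$ is replaced by $r\theta$, the induction
hypothesis gives $\sigma\models C\theta$. With the Skolem constants
interpreted by $\sigma$, the rule applied holds in $A$ for all values of
its variables. For type (i) this follows from the definition of $A$ and
Section \ref{eqpred}. For types (ii) and (iii) it holds because $\sigma$
is a model of $H$. So $l\theta$ and $r\theta$ have the same value at
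$\sigma$.

(c) Each formula added during simplification is true at all models of
the current set, by (b), by propositional logic, or by Section
\ref{eqpred}. Now apply (a). \qed
\end{proof}

\begin{lemma}\label{transfer}
Let $\sigma$ be a counterexample to $H\Vdash\varphi$. Then
$\Sub(\psi,\alpha,D)$ has a counterexample, provided that:
\begin{enumerate}
\item[(a)] $\sigma\models x=x\alpha$ for all $x\in\dom(\alpha)$;
\item[(b)] $\sigma\not\models\psi$; and
\item[(c)] for each $\gamma\in D$ there is a term $t$ such that
$\ol{t\gamma}$ has no variables, $t\gamma\sigma\prec t\sigma$, and no
counterexample $\tau$ to $H\Vdash\varphi$ has $t\tau\prec t\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $\ol{y}\sigma=y\sigma$ for the fresh constants $\ol{y}$. Then
$\ol{e}\sigma=e\sigma$ for every $e$. By (a), the formula
$\ol{\psi\alpha}$ has the same value at $\sigma$ as $\psi$, so it is
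false by (b). By Lemma \ref{rewriting}(c), it remains to show that
$\sigma$ is a model of the formulas added to $H$.

The equations $c=\ol{c\alpha}$ have no variables and are true at $\sigma$
by (a). Now let $\gamma\in D$, and let $\sigma'$ agree with $\sigma$ on
the Skolem constants. Define a valuation $\tau$ by
$x\tau=\ol{x\gamma}\,\sigma'$. It too agrees with $\sigma$ on the Skolem
constants, so it is a model of $H$. Since $\ol{t\gamma}$ has no
variables,
\[
t\tau=\ol{t\gamma}\,\sigma'=\ol{t\gamma}\,\sigma=t\gamma\sigma\prec t\sigma .
\]
So $\tau$ is not a counterexample. Hence $\tau\models\varphi$, which says
that $\sigma'\models\ol{\varphi\gamma}$. \qed
\end{proof}

We now prove Theorem \ref{sound}. By induction on the proof tree, it is
enough to show that an inference with valid premises has a valid
conclusion. For the rule $\exists$, interpret each symbol of $\chi$ by
the term that $I$ assigns to it. Then $\varphi$ and $I(\varphi)$ have the
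same truth value under every assignment, so the conclusion is valid.

For any other rule, suppose that the premises are valid and that
$H\Vdash\varphi$ has a counterexample $\sigma$. For \textbf{GSI} and
\textbf{NI}, choose it with $t\sigma$ minimal for $\succ$, where $t$ is
the term named in the rule. Replace $x\sigma$ by $(x\sigma)!$ for each
name $x$ whose sort is in $\Sigma$. By (S1) and (S2), this changes no
value and does not increase $t\sigma$. So we may assume that all these
$x\sigma$ are constructor terms.

The antecedent of $\varphi$ is true at $\sigma$ and its consequent is
false. Changing $\sigma$ on fresh names preserves this, and preserves
minimality. In each case we reach a contradiction, which except for
\textbf{VARSAT} is a counterexample to a premise.

\subsection*{Rules that Instantiate the Goal}

We check the conditions of Lemma \ref{transfer}. Suppose that one of
(C1)--(C3) provides an $\alpha$ that covers $\sigma$ modulo $F$, with
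witness $\rho$. The variables of the terms $x\alpha$ are fresh, so we may
redefine $\sigma$ to be $\rho$ on them. Then
\begin{equation}\label{solved}
x\sigma=_F x\alpha\sigma\qquad\mbox{for all }x\in\dom(\alpha),
\end{equation}
which gives (a). Condition (c) is vacuous except for \textbf{GSI} and
\textbf{NI}, and there its last part holds by the choice of $\sigma$.

\hd{SUBL and SUBR}
We have $\sigma\models x=u$, from the antecedent in \textbf{SUBL} and
from the first premise in \textbf{SUBR}. This gives (a). It also shows
that $\Gamma\rightarrow\Lambda$ is false at $\sigma$, which is (b).

\hd{CVUL}
Since $\sigma\models\Gamma$, (S3) and (C3) provide $\alpha$. The formula
$\Gamma'\rightarrow\Lambda$ is false at $\sigma$, which is (b).

\hd{CAS and GSI}
(C1) provides $\alpha$, with generator $u_i$, and (b) holds because
$\psi$ is $\varphi$. For (c), let $\gamma=\{z\mapsto v\}$ with
$v\lhd u_i$. The variables of $t\gamma=v$ lie in $Y$, and
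(\ref{smaller}) and (\ref{solved}) give
\[
t\gamma\sigma=v\sigma\prec u_i\sigma=_{B_0}t\sigma .
\]

\hd{NS and NI}
The $\Sigma$-term $t\sigma$ applies $f$ to ground constructor terms, so
some rule $l\rightarrow r\ \mathit{if}\ C$ for $f$ rewrites it. It does
so at the root, because the arguments are irreducible. Redefine $\sigma$
on the fresh variables of this rule to be the matching substitution.
Then $t\sigma=_{B_0}l\sigma$ and $\sigma\models C$, and hence
$\sigma\models t=r$. So $C\rightarrow\varphi[r]_p$ is false at $\sigma$,
which is (b), and (C2) provides $\alpha$. For (c), let
$t\gamma=_{B_0}l'\alpha$. The variables of $t\gamma$ are those of
$l'\alpha$, so they lie in $Y$, and (\ref{smaller}) and (\ref{solved})
give
\[
t\gamma\sigma=_{B_0}l'\alpha\sigma=_{B_0}l'\sigma\prec l\sigma=_{B_0}t\sigma .
\]

\subsection*{The Remaining Rules}

\hd{CVUFR and Cut}
The formulas of the premises imply $\varphi$ propositionally, so one of
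them is false at $\sigma$.

\hd{EPS and EQ}
By Lemma \ref{rewriting}(b), the rewritten formula is false at $\sigma$,
and hence so is one of its conjuncts.

\hd{CS}
Lemma \ref{rewriting}(a) and $\sigma\models\Gamma\theta$ give
$\sigma\models\Delta\theta$. So $\Lambda$ is false at $\sigma$, which
refutes the premise.

\hd{ERL and ERR}
The last two premises hold at $\theta\sigma$, so $e\theta$ and $e'\theta$
have the same value at $\sigma$. Hence $\sigma\not\models\varphi'$.

\hd{LE and SP}
By Lemma \ref{rewriting}(a), $\sigma$ is a model of $H_0$, and then of
$\psi$ in \textbf{LE} and of $\bigvee_i\Gamma_i$ in \textbf{SP}. In
\textbf{LE}, it refutes the last premise by Lemma \ref{rewriting}(c). In
\textbf{SP}, it satisfies some $\Gamma_i\theta$ and refutes the
corresponding premise.

\hd{VA}
Setting $z\sigma=w\sigma$ gives a counterexample to the premise.

\hd{ICC}
Set $\ol{y}\sigma=y\sigma$ for the fresh constants. The variable-free
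equations $\ol{\Gamma}$ are true at $\sigma$, so $\sigma$ is a model of
$H\cup G$ by Lemma \ref{rewriting}(c). By Lemma \ref{rewriting}(b), it
satisfies some $\ol{\Gamma_i}$, and so it is a model of
$H\cup\ol{\Gamma_i}$. By Lemma \ref{rewriting}(b) again,
$\ol{\Lambda_i}$ is false at $\sigma$. Hence
$\sigma\not\models\Gamma_i\rightarrow\Lambda_i$.

\hd{VARSAT}
By (S3), the values given by $\sigma$ satisfy $\neg\varphi$ in
$T_{\E_1}$, contrary to the side condition.

\vspace{1.2ex}

\noindent All 20 rules have been treated, and Theorem \ref{sound}
follows. \qed

\begin{remark}\label{stronger}
The argument for \textbf{NI} uses only that the variables of $l'$ occur
in $l$ and that $l'\sigma\prec l\sigma$. Both hold for every subterm $l'$
of $r$, since $l\sigma\succ r\sigma$ by (S2). So \textbf{NI} stays sound
if every recursive call in $r$ may contribute an induction hypothesis.
This admits, for example, the call in
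$\mathit{add}(s(y),z)\rightarrow\mathit{add}(y,s(z))$, which is not a
subterm subcall.
\end{remark}

\end{document}
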